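# On the limits of embedding quantum kernels for quantum data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels are usually evaluated by mapping each input to a feature state and measuring the overlap of two such states. Gil-Fuster, Eisert and Dunjko asked whether every efficient quantum kernel has an efficient approximation of this form, called an embedding quantum kernel. We prove that the answer is no when each input consists of a classical descriptor and copies of an unknown $n$-qubit state. The proof uses no complexity assumption and allows computationally unbounded embeddings. Our main example is an exactly positive semi-definite kernel, measured by a polynomial-size circuit on one copy of each input. Approximating it within $1/3$, by an embedding of $T$ copies with overlaps rescaled by $A$, requires $AT^2=2^{\Omega(n)}$. The kernel solves a classification task on which SWAP tests with any data-independent embedding need exponential resources. A second efficient kernel requires exponentially many copies for error $1/8$, whatever the rescaling. In contrast, bounded kernels that can be estimated with local measurements and one-way classical communication always have copy-efficient embeddings.

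## I. Introduction

Learning from data that are themselves quantum is a natural application of quantum computers. Kernel methods suit this setting because they access the data only through a similarity function on pairs. Every kernel is an inner product of feature vectors, but the *kernel trick* often allows one to evaluate it without building those vectors.

Quantum kernel methods have mostly done without this trick. One prepares a feature state for each input and estimates the overlap [2, 3]. The result is an *embedding quantum kernel* (EQK). Gil-Fuster, Eisert and Dunjko [1] asked whether this recipe loses anything. They showed that EQKs are universal if resources are ignored, and gave efficient embeddings for several broad families. They knew of no efficient kernel that provably has no efficient embedding.

For classical inputs, an embedding can read its input and look up the feature vector, so the difficulty lies in computing it. An embedding that receives a few copies of an unknown state cannot do this. It can still process the copies coherently, and in this way it reaches kernels that separate measurements cannot [7]. We ask whether it reaches every efficiently measurable kernel.

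We obtain four results.

1. Every bounded kernel that can be estimated from few copies by local measurements and one-way classical communication is approximated by an EQK with few copies and a small prefactor (Theorem 1).
2. An explicit kernel, measured on one copy of each input, has no such approximation (Theorem 2). On pairs where its value changes from almost $0$ to above $0.9$, *every* EQK on polynomially many copies is exponentially insensitive to the quantum states.
3. This kernel learns a classification task from one example per class. SWAP tests with any embedding fixed in advance need exponential resources to gain a constant advantage over guessing (Corollary 6).
4. A Gaussian kernel on suitably encoded data is efficient, but has no approximation within $1/8$ by an EQK on subexponentially many copies, at any prefactor (Theorem 7).

The lower bounds hold for arbitrary channels and arbitrary output dimension. They require quantum inputs, and we make no claim about the computational question for classical inputs.

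Section II gives definitions and Section III discusses earlier work. Section IV contains the positive result, and Sections V and VI the separations. Sections VII and VIII give an outlook and a summary. Three lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We write $D=2^n$. The matrix units are $e_{ab}$, the Frobenius norm is $\|\cdot\|_2$, and $\langle F,G\rangle=\operatorname{tr}F^\dagger G$. Two standard Gaussian vectors are *$\gamma$-correlated* if $Y'=\gamma Y+\sqrt{1-\gamma^2}\,Y''$, with $Y''$ standard and independent of $Y$. Standard complex Gaussians satisfy $\mathbb E|g_a|^2=1$. Implied constants are absolute.

### B. Kernel methods on quantum data

A data point is a pair $z=(x,\rho)$. The *descriptor* $x$ is classical and consists of $\operatorname{poly}(n)$ bounded real numbers. The $n$-qubit state $\rho$ is available only as copies.

**Definition 1 (Efficient kernel).** A kernel is a real symmetric function $k(z,z')$ whose Gram matrices are positive semi-definite (PSD). It is *efficient* if a quantum algorithm estimates it within any $\varepsilon$, with probability at least $2/3$, using $\operatorname{poly}(n,1/\varepsilon)$ time and copies.

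### C. Embedding quantum kernels

**Definition 2 (EQK).** A *$T$-copy embedding* is a measurable family of channels $\Phi_x$ from $nT$ qubits to a common finite-dimensional system. Its EQK is
$$\kappa(z,z')=\operatorname{tr}\big[\Phi_x(\rho^{\otimes T})\,\Phi_{x'}(\rho'^{\otimes T})\big].$$
For $A>0$, it is a *$(T,A,\varepsilon)$-approximation* of $k$ if $|k-A\kappa-b|\le\varepsilon$ everywhere, for some constant $b$.

**Remark (The prefactor).** Estimating $k$ through $\kappa$ means resolving $\kappa$ to precision $\varepsilon/A$. An efficient approximation therefore needs polynomial $T$ and $A$. The constructions of Ref. [1] have the form $g(x)g(x')(2^w\kappa-1)$, with $w$ output qubits and $g\ge0$. Mixing each feature state with the maximally mixed state brings them into our form, with $A=2^w\max g^2$.

The following is the counterpart, for quantum data, of Question 1 of Ref. [1]. We drop the running-time requirement on the embedding, which makes a negative answer stronger.

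**Question 1.** Does every efficient kernel have a $(T,A,\varepsilon)$-approximation with $T,A\le\operatorname{poly}(n,1/\varepsilon)$?

## III. Related work

The efficient embeddings of Ref. [1] cover smooth shift-invariant kernels with a samplable spectrum, and composition kernels such as the projected kernel [4]. Shin, Sweke and Jeong [5] describe the structure of circuit-based EQKs through tensor networks. Thanasilp et al. [6] prove exponential concentration under conditions on the embedding and the data. Our concentration bound holds for all embeddings, on data where another efficient kernel does not concentrate.

The closest lower bound is due to Anshu, Landau and Liu [7]. They show that estimating $\operatorname{tr}\rho\rho'$ with local operations and classical communication takes $\Omega(\sqrt D)$ copies. This separates such protocols from EQKs, whereas we separate EQKs from general kernels.

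Gavinsky, Kempe and de Wolf [8] show that SWAP-test fingerprinting is weaker than general quantum communication. Their obstruction is the absence of a large-margin inner-product representation, so it does not apply to bounded kernels. Balcan, Blum and Vempala [9] give a barrier to extracting features from a kernel that is available only as a black box. Our kernels are fully known to the embedding.

Several ingredients are borrowed. For pure states, our main kernel is a normalized projection kernel [10], evaluated by a variant of the compute–uncompute test [2]. Hiding a noise process behind a group action is an idea of Khot and Vishnoi [11]. Lemma 4 is related to the noise sensitivity of top eigenvectors [12, 13], and its proof is inspired by Fock-space arguments in free probability [14]. Lemma 5 uses standard properties of the symmetric subspace [7, 15]. Section VI combines quantum fingerprints [16] with Goppa codes.

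## IV. The universality of embeddings for separately measured data

We first identify a broad setting in which universality survives.

**Theorem 1 (One-way measurements).** Let $k$ be a kernel on a set $\mathcal S$ of $n$-qubit states, with $k(\rho,\rho)\le1$, and let $0<\varepsilon<1$. Suppose there are a finite POVM $(E_y)$ and observables $O_y$ of norm at most $1$ such that
$$\Big|k(\rho,\rho')-\sum_y\operatorname{tr}(O_y\rho^{\otimes t})\operatorname{tr}(E_y\rho'^{\otimes t})\Big|\le\varepsilon$$
on $\mathcal S\times\mathcal S$. Then $k$ has a $(T,A,13\varepsilon)$-approximation with $T=\operatorname{poly}(n,t,1/\varepsilon)$ and $A\le2/\varepsilon$.

Descriptors with finitely many bits can be counted as part of the state. The hypothesis covers kernels computed from classical shadows. It also covers every bounded efficient kernel on commuting states, since measuring in their common eigenbasis loses nothing. The theorem does not bound running time.

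*Proof.* Apply Carathéodory's theorem for cones to the pairs $(O_y\otimes E_y,E_y)$. After reweighting the $E_y$, we may assume that there are at most $2D^{4t}$ outcomes.

Shadow tomography [17] estimates $M$ bounded observables within $\varepsilon$, with probability $1-\varepsilon$, using a number of copies polynomial in $\log M$, the number of qubits and $1/\varepsilon$. Use it to estimate every $\operatorname{tr}(O_y\rho^{\otimes t})$, with estimates on a finite grid. For each list of estimates, fix a state $\hat\rho\in\mathcal S$ that agrees with the list within $\varepsilon$. If there is none, fix any member of $\mathcal S$.

When tomography succeeds, $|k(\hat\rho,\rho')-k(\rho,\rho')|\le4\varepsilon$ for all $\rho'\in\mathcal S$. By symmetry, two independent runs give
$$|\mathbb E\,k(\hat\rho,\hat\rho')-k(\rho,\rho')|\le12\varepsilon .$$

The finitely many states $\hat\rho$ have real Gram vectors $v$ of norm at most $1$. Add two orthonormal directions $|0\rangle,|1\rangle$, and let the embedding output
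$$\omega_v=\frac{(|0\rangle+\sqrt\varepsilon\,v)(|0\rangle+\sqrt\varepsilon\,v)^\dagger+\varepsilon(1-\|v\|_2^2)|1\rangle\langle1|}{1+\varepsilon}.$$
Expanding the trace shows that $\big((1+\varepsilon)^2\operatorname{tr}\omega_v\omega_{v'}-1\big)/(2\varepsilon)$ is within $\varepsilon$ of $\langle v,v'\rangle$. ∎

## V. The non-universality of efficient embedding quantum kernels

Let $m$ be a sufficiently large power of two, and set
$$q=m^{24},\qquad D=q^m,\qquad n=24\,m\log_2m .$$
The $n$ qubits form $m$ *blocks* of dimension $q$. A descriptor is a list of isometries $V_i:\mathbb C^q\otimes\mathbb C^q\to\mathbb C^{q^3}$, for $i=1,\dots,m$. After regrouping tensor factors, $V=\bigotimes_iV_i$ is an isometry on $\mathbb C^D\otimes\mathbb C^D$.

**Definition 3 (Subsystem kernel).**
$$k\big((V,\rho),(V',\rho')\big)=\frac1D\operatorname{tr}\big[V(\rho\otimes I)V^\dagger\;V'(\rho'\otimes I)V'^\dagger\big].\tag{1}$$

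This is an inner product, so it is exactly PSD. It equals $2^n$ times a one-copy EQK, whose SWAP test has an exponentially small signal. The following procedure avoids that loss.

> **Algorithm 1 (One shot of the subsystem kernel).**
> 1. Extend each $V_i$ to a unitary with $U_i|a,b,0\rangle=V_i|a,b\rangle$. Do the same for each $V_i'$.
> 2. Prepare three $n$-qubit registers in $\rho'\otimes(I/D)\otimes|0\rangle\langle0|$ and apply $\bigotimes_iU_i^\dagger U_i'$.
> 3. Measure the third register. If the outcome is not $0$, return $0$.
> 4. Otherwise, return the $\pm1$ outcome of a SWAP test between the first register and $\rho$.

With $C=V^\dagger V'$, the expected output is
$$\operatorname{tr}\big[(\rho\otimes I)\,C(\rho'\otimes I/D)C^\dagger\big]=k\in[0,1].\tag{2}$$
Each $U_i$ acts on $O(\log n)$ qubits and can be compiled in polynomial time. Hence $k$ is efficient, and $O(1/\varepsilon^2)$ copies suffice.

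**Theorem 2 (An efficient kernel with no efficient embedding).** For all sufficiently large $m$, there are distributions $\mathcal D_{\rm near}$ and $\mathcal D_{\rm far}$ on pairs of data points, with the same distribution of descriptor pairs, such that the following hold.

1. Except with probability $2^{-\Omega(n)}$, we have $k\ge0.9$ under $\mathcal D_{\rm near}$ and $k\le0.01$ under $\mathcal D_{\rm far}$.
2. For every $T$-copy EQK $\kappa$, there is a function $\kappa_0$ of the descriptors alone such that, under both distributions,
$$\mathbb E(\kappa-\kappa_0)^2=O(T^22^{-n/8}).$$
3. Every $(T,A,1/3)$-approximation of $k$ satisfies $AT^2\ge2^{n/8}/100$.

The answer to Question 1 is therefore negative. Since $T=1$ and $A=2^n$ reproduce $k$ exactly, part 3 is optimal up to the constant in the exponent.

We now construct the distributions. Let $X=(X_{ij})$, with $i\le m$ and $j\le q^3$, consist of independent Hermitian $q\times q$ matrices, each with density proportional to $e^{-\operatorname{tr}X_{ij}^2/2}$. Identify $e_{ab}$ with $|a,b\rangle$ and define
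$$\Gamma_i(Y)=(\operatorname{tr}X_{ij}Y)_{j\le q^3},\qquad V_i(X)=\Gamma_i(\Gamma_i^\dagger\Gamma_i)^{-1/2}.$$
These isometries are defined almost surely.

A product unitary $u=u_1\otimes\dots\otimes u_m$ acts by $(u\cdot X)_{ij}=u_iX_{ij}u_i^\dagger$. Since $Y\mapsto u_iYu_i^\dagger$ corresponds to $u_i\otimes\bar u_i$,
$$V(u\cdot X)=V(X)(u\otimes\bar u)^\dagger.\tag{3}$$
For $g\in\mathbb C^D$, let $\psi_g=gg^\dagger/\|g\|_2^2$, and form the data point
$$z(X,g,u)=\big(V(u\cdot X),\;u\psi_gu^\dagger\big).$$
For $s\in[0,1]$, let $\mathcal D_s$ be the law of the pair $z(X,g,u)$, $z(X',g',u')$, where the following choices are independent:

- $X,X'$ are $e^{-1/n}$-correlated;
- $g,g'$ are $\sqrt s$-correlated standard complex Gaussian vectors;
- all the $u_i$ and $u_i'$ are independent Haar-random unitaries.

We write $\mathbb E_s$ for expectation under $\mathcal D_s$. We set $\mathcal D_{\rm far}=\mathcal D_0$ and $\mathcal D_{\rm near}=\mathcal D_{s_*}$, where $s_*=2^{-1/8}\approx0.917$.

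The idea is that each state arrives in a random basis. Algorithm 1 sees both descriptors and aligns the two bases. An embedding sees only one descriptor. It would have to extract a basis from it, in a way that survives a small perturbation of $X$. The next definition captures a very weak form of such a choice.

**Definition 4 (State field).** A *state field of order $r$* is a measurable map $S$ from tuples $X$ to density operators on $(\mathbb C^D)^{\otimes r}\otimes B$, for some finite-dimensional $B$, such that
$$S(u\cdot X)=(u^{\otimes r}\otimes I)\,S(X)\,(u^{\otimes r}\otimes I)^\dagger$$
for every product unitary $u$, on an invariant set of full measure.

**Lemma 3 (The kernel sees the states).** Under $\mathcal D_s$, we have $|k-s|=O(1/\log m)$ except with probability $2^{-\Omega(n)}$.

**Lemma 4 (State fields are unstable).** If $S$ is a state field of order $1\le r\le n$, and $X,X'$ are $e^{-1/n}$-correlated, then
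$$\mathbb E\operatorname{tr}[S(X)S(X')]\le2\cdot2^{-nr/8}.$$

**Lemma 5 (Embeddings produce state fields).** Let $\kappa$ be a $T$-copy EQK with $T^2\le D$. There are state fields $S_r$ of order $r$, for $0\le r\le T$, such that for all $s\in[0,1]$,
$$\Big|\mathbb E_s\kappa-\sum_{r=0}^Tc_rs^r\Big|\le\frac{4T}{\sqrt D},\qquad c_r=\binom Tr^2\,\mathbb E\operatorname{tr}[S_r(X)S_r(X')]\ge0.$$

Lemmas 3 and 5 are proved in Appendix A. Lemma 4 is the main step and is proved in Appendix B.

*Proof of Theorem 2.* Part 1 follows from Lemma 3. Put $\eta=T^22^{-n/8}$. We claim that every $T$-copy EQK satisfies
$$|\mathbb E_{s_*}\kappa-\mathbb E_0\kappa|\le15\eta.\tag{4}$$
This is trivial if $\eta>1/2$. Otherwise Lemma 5 applies, and its error term is at most $4\eta$. Lemma 4 gives
$$\sum_{1\le r\le n}c_r\le2\sum_{r\ge1}\eta^r\le4\eta .$$
Taking $s=1$ in Lemma 5 gives $\sum_rc_r\le3$, so $\sum_{r>n}c_rs_*^r\le3\cdot2^{-n/8}\le3\eta$. Adding the error terms at $s=s_*$ and $s=0$ proves (4).

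For part 3, a $(T,A,1/3)$-approximation gives
$$0.89-o(1)-\tfrac23\le A\,|\mathbb E_{s_*}\kappa-\mathbb E_0\kappa|\le15A\eta .$$
Hence $A\eta\ge1/100$ for large $m$.

For part 2, let $\bar\Phi_V$ be the average of $\Phi_V(\psi^{\otimes T})$ over Haar-random pure states $\psi$. Define $\kappa_0(V,V')=\operatorname{tr}\bar\Phi_V\bar\Phi_{V'}$.

Under $\mathcal D_0$, the two states are Haar random and independent of each other and of the descriptors. As a function of either unit vector, $\kappa$ is $2T$-Lipschitz. By the Poincaré inequality, a $1$-Lipschitz function on the unit sphere of $\mathbb C^D$ has variance at most $1/D$. Subadditivity of the variance over independent arguments gives
$$\mathbb E_0(\kappa-\kappa_0)^2\le8T^2/D .$$

To pass to $\mathcal D_{s_*}$, expand the square. The term $\kappa^2$ is a $2T$-copy EQK. The term $\kappa\kappa_0$ is a $T$-copy EQK, with feature state $\Phi_V(\rho^{\otimes T})\otimes\bar\Phi_V$. The law of $\kappa_0^2$ does not depend on $s$. Applying (4) to the first two terms finishes the proof. ∎

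**Remark (Finite precision).** An embedding composed with a rounding of the descriptor is again an embedding. By (2), the kernel is Lipschitz in the descriptors. The separation therefore also holds for descriptors with polynomially many bits.

Part 2 applies whether or not the EQK is meant to approximate $k$. This gives a separation for learning.

**Corollary 6 (Learning separation).** There is a random binary classification task with the following properties. Probabilities are over the task, the examples and the measurements.

1. Given one training example per class, $O(n)$ runs of Algorithm 1 classify a new example with error probability $2^{-\Omega(n)}$.
2. Fix any $T$-copy embedding independently of the task and the data. A learner receives the descriptors of $M$ independent examples and the classes of all but the last. It accesses the states only through $R$ adaptively chosen SWAP tests between feature states. Then it predicts the last class with probability at most $\frac12+O(RMT\,2^{-n/16})$.

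*Proof.* The task is specified by independent Gaussian centres $X^0,g^+,g^-$. To draw an example, choose a uniform class $y\in\{+,-\}$ and output $z(X,g,u)$. Here $X$ is $e^{-1/(2n)}$-correlated with $X^0$, the vector $g$ is $s_*^{1/4}$-correlated with $g^y$, and $u$ has independent Haar factors.

Averaged over the centres, two examples follow $\mathcal D_{\rm near}$ if their classes agree and $\mathcal D_{\rm far}$ otherwise. For part 1, predict the class with the larger estimated kernel value, and apply Theorem 2 and Hoeffding's inequality.

For part 2, consider an ideal experiment in which a SWAP test between distinct examples has mean $\kappa_0(V,V')$. A test of an example against itself is given the mean $\mathbb E_\psi\kappa((V,\psi),(V,\psi))$. The descriptors are independent of the classes, so in this experiment the learner succeeds with probability exactly $1/2$.

For each pair of examples, the true and ideal means have expected squared difference $O(T^22^{-n/8})$. For distinct examples this is Theorem 2. For an example and itself it follows from the Poincaré inequality. The largest difference over all pairs thus has expectation $O(MT2^{-n/16})$. Coupling the $R$ tests one at a time proves the bound. ∎

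## VI. A Gaussian kernel with no efficient embedding at any prefactor

Theorem 2 leaves open whether a large prefactor could always make up for a small number of copies. Our second example shows that it cannot.

Let $n$ be a multiple of $8$, and let $\mathbb F$ be the field with $2^{n/2}$ elements. Fix an $\mathbb F_2$-subspace $E\subset\mathbb F$ of size $2^{3n/8}$, and a set $Z\subset\mathbb F\setminus E$ of size $n$. For $c\subseteq E$, define
$$f_c(a)=\sum_{e\in c}\frac1{a+e},\qquad|h_c\rangle=\frac1{\sqrt{|\mathbb F\setminus E|}}\sum_{a\in\mathbb F\setminus E}|a,f_c(a)\rangle .$$
The data point $z_c$ has descriptor $(f_c(a))_{a\in Z}$ and $n$-qubit state $|h_c\rangle$.

We have $f_c+f_{c'}=f_{c\triangle c'}$. For $c\ne c'$, this is a nonzero rational function with fewer than $|E|$ zeros. Hence $z_c$ determines $c$, and
$$\langle h_c|h_{c'}\rangle\le2\cdot2^{-n/8}\qquad(c\neq c').\tag{5}$$
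Define $k_G(z_c,z_{c'})=2^{-|c\triangle c'|}$. This is a Gaussian kernel of the indicator vectors of $c$ and $c'$.

**Theorem 7 (No prefactor suffices).** The kernel $k_G$ is efficient. Every $(T,A,1/8)$-approximation of it satisfies $2T+n\ge2^{n/8}/18$, whatever the value of $A$.

*Proof.* The sum of two descriptors is the syndrome of $c\triangle c'$ in the Goppa code with support $E$ and polynomial $\prod_{a\in Z}(\xi-a)$. If $|c\triangle c'|\le n/2$, Euclidean decoding [18] and root finding recover this set in time $\operatorname{poly}(n)$.

Run the decoder, and return $0$ if it does not output a subset of $E$ of size at most $n/2$. If it outputs such a set $d$, apply $|a,y\rangle\mapsto|a,y+f_d(a)\rangle$ to $|h_c\rangle$. Return $2^{-|d|}$ times the outcome of a SWAP test with $|h_{c'}\rangle$.

The mean output equals $k_G$ when $|c\triangle c'|\le n/2$. Otherwise, by (5), it is within $4\cdot2^{-n/4}$ of $k_G$. Averaging handles every $\varepsilon\ge8\cdot2^{-n/4}$. For smaller $\varepsilon$ we have $2^n=\operatorname{poly}(1/\varepsilon)$. We then measure enough copies to tabulate $f_c$ and $f_{c'}$, and recover $c,c'$ by linear algebra.

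For the lower bound, let $F(c)$ be $\sqrt A$ times the feature state of $z_c$. Expand $|h_c\rangle\langle h_c|^{\otimes T}$ in the computational basis. This writes $F$ as a sum of functions that each depend on at most $2T+n$ values of $f_c$. Every nontrivial character in the Fourier expansion of $F$ on $\mathbb F_2^E$ therefore has the form
$$\chi(c)=(-1)^{\operatorname{Tr}\sum_{i=1}^pb_if_c(a_i)},\qquad1\le p\le2T+n,$$
with distinct $a_i\notin E$ and nonzero $b_i$. Here $\operatorname{Tr}$ is the field trace.

The Weil bound for rational functions [19] states that, for every $\beta\in\mathbb F$,
$$\Big|\sum_{e\notin\{a_1,\dots,a_p\}}(-1)^{\operatorname{Tr}(\beta e+\sum_ib_i/(a_i+e))}\Big|\le2p\sqrt{|\mathbb F|}.$$
Averaging over $\beta\in E^\perp$ restricts the sum to $E$. Thus
$$|\mathbb E_{e\in E}\,\chi(\{e\})|\le\delta:=2(2T+n)2^{-n/8}.$$
For uniform $c$ and $e$, Parseval's identity now gives
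$$\mathbb E\langle F(c),F(c\triangle\{e\})\rangle-\|\mathbb EF\|_2^2\le\delta\big(\mathbb E\|F\|_2^2-\|\mathbb EF\|_2^2\big).$$
The offset $b$ cancels in both differences. The mean of $k_G$ on independent inputs is $(3/4)^{|E|}$, so
$$\tfrac12-(3/4)^{|E|}-\tfrac14\le\tfrac54\delta .$$
Since $|E|\ge8$, this forces $\delta\ge1/9$. ∎

## VII. Outlook

### A. Smaller instances

The block dimension $q=m^{24}$ was chosen to simplify the proof, and Theorem 2 is an asymptotic result. Algorithm 1 works for any efficient encoding circuit. It would be useful to know whether shallow circuits of two-qubit gates already give a separation.

### B. Trained embeddings

Theorems 2 and 7 allow the embedding to be optimized with full knowledge of the kernel. Corollary 6 needs the embedding to be independent of the training data, since aligning all inputs to one training descriptor would solve that task. We leave open whether trained embeddings can match every kernel learner on quantum data.

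### C. Two-way communication

Theorem 1 covers one-way classical communication, while both of our examples use joint measurements. We do not know whether kernels estimated with two-way classical communication always have copy-efficient embeddings.

## VIII. Conclusion

On quantum data, some efficient kernels cannot be approximated by any efficient embedding quantum kernel. This remains true when the embedding has unlimited computation, and it holds for an exactly PSD kernel measured on single copies. Such a kernel can also solve a learning task that defeats SWAP tests with every data-independent embedding. Choosing a kernel for quantum data is therefore a strictly richer problem than choosing a feature map.

## Appendix A: Averaging over the quantum states

*Proof of Lemma 3.* By (3), the operator $V(\rho\otimes I)V^\dagger$ associated with $z(X,g,u)$ does not depend on $u$. We may therefore take $u=u'=I$.

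Write $\Gamma_i'=\gamma\Gamma_i+\sqrt{1-\gamma^2}\,\Gamma_i''$ with $\gamma=e^{-1/n}$. In an orthonormal basis of Hermitian matrices, $[\Gamma_i,\Gamma_i'']$ is a real standard Gaussian matrix of size $q^3\times2q^2$. By Ref. [20], its singular values lie within $(\sqrt2+1)q$ of $q^{3/2}$, except with probability $2e^{-q^2/2}$.

If this holds for every block, then $V_i^\dagger V_i'=\gamma I+O(q^{-1/2})$ in operator norm. Consequently
$$C=\gamma^mI+O(mq^{-1/2})=I+O(1/\log m).$$
By (2), $k=\operatorname{tr}\psi_g\psi_{g'}+O(1/\log m)$.

The variables $g^\dagger g/D$, $g'^\dagger g'/D$ and $g^\dagger g'/D$ have means $1$, $1$ and $\sqrt s$, and variances $O(1/D)$. Chebyshev's inequality gives $\operatorname{tr}\psi_g\psi_{g'}=s+O(D^{-1/4})$, except with probability $O(D^{-1/2})$. ∎

*Proof of Lemma 5.* Average the embedding over the hidden basis:
$$\Psi_X(Y)=\mathbb E_u\,\Phi_{V(u\cdot X)}\big(u^{\otimes T}Yu^{\dagger\otimes T}\big).$$
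These are channels, and Haar invariance gives
$$\Psi_{u\cdot X}(Y)=\Psi_X\big(u^{\dagger\otimes T}Yu^{\otimes T}\big).\tag{A1}$$
Since $u,u'$ are independent,
$$\mathbb E_s\kappa=\mathbb E\operatorname{tr}\big[\Psi_X(\psi_g^{\otimes T})\Psi_{X'}(\psi_{g'}^{\otimes T})\big].\tag{A2}$$

Let $P$ project onto the symmetric subspace of $(\mathbb C^D)^{\otimes T}$, and let $d_T=\operatorname{tr}P$. Put $w=\|g\|_2^{2T}/(T!\,d_T)$, and define $w'$ in the same way. Then
$$\mathbb Ew=1,\qquad\mathbb Ew^2=\prod_{i=0}^{T-1}\frac{D+T+i}{D+i}\le e^{T^2/D}.$$
Cauchy–Schwarz gives $\mathbb E|ww'-1|\le4T/\sqrt D$. Inserting the weight $ww'$ into (A2) changes its value by at most this amount.

By Wick's formula,
$$\mathbb E\big[(gg^\dagger)^{\otimes T}\otimes(g'g'^\dagger)^{\otimes T}\big]=\sum_{\pi}s^{r(\pi)}\pi .$$
Here $\pi$ ranges over permutations of the $2T$ factors, and $r(\pi)$ counts the factors moved from the first half to the second. There are $\binom Tr^2(T!)^2$ permutations with $r(\pi)=r$. They form one double coset of the subgroup that preserves both halves, and this coset contains
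$$\mathrm{SWAP}_r=\sum_{\alpha,\beta\in[D]^r}(e_{\alpha\beta}\otimes I)\otimes(e_{\beta\alpha}\otimes I).$$
Therefore
$$\mathbb E\big[ww'\,\psi_g^{\otimes T}\otimes\psi_{g'}^{\otimes T}\big]=\frac1{d_T^2}\sum_r\binom Tr^2s^r\,(P\otimes P)\,\mathrm{SWAP}_r\,(P\otimes P).\tag{A3}$$

Define
$$K_r(X)=\frac1{d_T}\sum_{\alpha,\beta}e_{\alpha\beta}\otimes\Psi_X\big(P(e_{\alpha\beta}\otimes I)P\big).$$
This is the Choi matrix of a completely positive map, and its trace is $\operatorname{tr}P/d_T=1$. By (A3), the weighted version of (A2) equals
$$\sum_r\binom Tr^2s^r\,\mathbb E\operatorname{tr}[K_r(X)K_r(X')].$$
By (A1), $K_r(u\cdot X)$ is $K_r(X)$ conjugated by $\bar u^{\otimes r}\otimes I$. The entrywise complex conjugate $S_r=\overline{K_r}$ is thus a state field, and it has the same overlaps. ∎

## Appendix B: The instability of state fields

A stable field has substantial weight on low-degree polynomials. We show that symmetry limits this weight, gaining a power of $q$ for each tensor factor. In this appendix, $L=n^3$ and $\|F\|^2=\mathbb E\|F(X)\|_2^2$.

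### 1. A trilinear estimate

A *leg* of block $i$ is a tensor factor $\mathbb C^q$. It is a *vector leg* if $u$ acts on it by $u_i$, and a *covector leg* if $u$ acts by $\bar u_i$. We regard matrices as tensors with row and column indices.

Call a matrix-valued polynomial $F(X)$ of degree at most $L$ *$\nu$-admissible* if:

- its row space is a product of $\nu$ vector legs and a space with trivial action;
- its column space is a product of legs of either kind and a space with trivial action;
- no block has more than $2n$ legs in total;
- $F(u\cdot X)=u\cdot F(X)$ for all $u$.

For a smooth matrix-valued function $h$ that is bounded along with all its derivatives, let
$$[h]_\nu=\max_{0\le p\le\nu}\ \sup_X\|\nabla^ph(X)\|_2 .$$
Here $\nabla^ph$ is the array of all ordered partial derivatives of order $p$, in orthonormal real coordinates.

Let $\beta_\nu$ be the least constant such that
$$|\mathbb E\langle F,Gh\rangle|\le\beta_\nu\,\|F\|\,\|G\|\,[h]_\nu$$
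for all $\nu$-admissible $F$, all matrix polynomials $G$ of degree at most $L$, and all such $h$, of any compatible sizes. No symmetry is required of $G$ or $h$. Cauchy–Schwarz gives $\beta_\nu\le1$.

**Lemma B.1.** For large $m$, we have $\beta_\nu\le(24n^4/\sqrt q)^\nu$.

*Proof.* Let $\nu\ge1$ and select one row leg of $F$, belonging to block $i$. Write $F_a$ for the submatrix in which this leg has index $a$.

*Step 1: an identity from symmetry.* Let $\partial_{j,ac}$ be the derivative with respect to $(X_{ij})_{ac}$, taken in the Wirtinger sense when $a\ne c$. Its Gaussian adjoint is
$$\partial_{j,ac}^*=(X_{ij})_{ac}-\partial_{j,ca}.$$
Differentiate the symmetry of $F$ at the identity, and extend complex-linearly to the generator $e_{ab}$. This gives
$$\sum_{j,c}\big(\partial^*_{j,bc}\partial_{j,ac}-\partial^*_{j,ca}\partial_{j,cb}\big)F=\Big(\sum_{\text{vector legs}}e_{ab}-\sum_{\text{covector legs}}e_{ba}\Big)F,\tag{B1}$$
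where the sums on the right run over the legs of block $i$. On the left, we replaced multiplication by entries of $X_{ij}$ with the adjoint derivatives. The second derivatives introduced by this replacement cancel.

Define the degree-lowering operator
$$(\Lambda F)_{c,j}=q^{-1/2}\sum_a\partial_{j,ac}F_a .$$
For each covector leg $\ell$ of block $i$, let $\Omega_\ell=q^{-1/2}\sum_a\langle a,a|$ contract it with the selected leg. Also define
$$W=\sum_{a,b,c,j}e_{ba}\,\partial^*_{j,ca}\partial_{j,cb},$$
where $e_{ba}$ acts on the selected leg. Let $J$ be $W$ plus the swaps of the selected leg with each other vector leg of block $i$.

Apply $e_{ba}$ to the selected leg in (B1), and sum over $a,b$. The left side becomes $q\Lambda^*\Lambda F-WF$. On the right, the selected leg contributes $qF$, the other vector legs contribute swaps, and each covector leg contributes $-q\Omega_\ell^*\Omega_\ell F$. Rearranging,
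$$F=\Lambda^*\Lambda F+\sum_\ell\Omega_\ell^*\Omega_\ell F-\frac1qJF.\tag{B2}$$

*Step 2: norm bounds.* Use the Fock representation of Gaussian space. Polynomials of Hermite degree $p$ are symmetric tensors of $p$ particles, each with orthonormal basis $|i,j,a,c\rangle$. The operator $\partial_\alpha^*\partial_{\alpha'}$ acts as $\sum_{v=1}^p|\alpha\rangle\langle\alpha'|_v$.

In this representation, $W$ is a sum of $p$ terms. Term $v$ swaps the selected leg with the last index of particle $v$, and vanishes if that particle is outside block $i$. On polynomials of degree at most $L$, this gives
$$\|J\|\le L+2n\le2L .$$

Similarly, $\Lambda^*\Lambda=\sum_vw_v^*w_v$. Here $w_v$ is the normalized contraction of the selected leg with the index $a$ of particle $v$, restricted to block $i$. We have $\|w_v\|\le1$ and $\|w_vw_{v'}^*\|\le1/q$ for $v\ne v'$. The block matrix $(w_vw_{v'}^*)$ has the same norm as $\Lambda^*\Lambda$. Hence, on all polynomials of degree at most $L$,
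$$\|\Lambda\|^2\le1+L/q .$$

*Step 3: removing a leg.* In $\partial_{j,ac}$, the index $a$ transforms as a covector and $c$ as a vector. Thus $\Lambda F$ is $\nu$-admissible when $c,j$ are placed among its row indices. The polynomial $JF$ is also $\nu$-admissible, since $J$ preserves degree and commutes with the group action.

Normalize $[h]_\nu=1$, and insert (B2) into $\mathbb E\langle F,Gh\rangle$. We treat the three kinds of terms in turn.

For the first term, integrate by parts and use the product rule:
$$(\Lambda(Gh))_{c,j}=(\Lambda G)_{c,j}\,h+q^{-1/2}\sum_aG_a\,\partial_{j,ac}h .$$
The first summand contributes $\mathbb E\langle\Lambda F,(\Lambda G)h\rangle$. The second contributes $q^{-1/2}\mathbb E\langle F',G'h'\rangle$, where:

- $F'$ is $\Lambda F$ with $c,j$ moved to the columns;
- $G'$ is $G$ with $a$ moved to the columns;
- $h'$ is the block matrix $(\partial_{j,ac}h)$, with block row $a$ and block column $(c,j)$.

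The polynomial $F'$ is $(\nu-1)$-admissible, and moving indices preserves Frobenius norms. The $\partial_{j,ac}$ are a unitary recombination of the real derivatives in block $i$, so $[h']_{\nu-1}\le1$. This contribution is at most $q^{-1/2}\beta_{\nu-1}\|\Lambda\|\|F\|\|G\|$ in absolute value.

For the contraction terms, note that every covector leg $\ell$ is a column leg. Hence
$$\Omega_\ell(Gh)=q^{-1/2}G'h'',$$
where $h''$ is $h$ with the index of $\ell$ moved to the rows. The polynomial $\Omega_\ell F$ is $(\nu-1)$-admissible and has norm at most $\|F\|$. Each of these at most $2n$ terms is bounded by $q^{-1/2}\beta_{\nu-1}\|F\|\|G\|$.

The last term is bounded by $(2L/q)\beta_\nu\|F\|\|G\|$. Since $\|\Lambda\|+2n\le3n$, we obtain
$$|\mathbb E\langle F,Gh\rangle|\le|\mathbb E\langle\Lambda F,(\Lambda G)h\rangle|+\Big(\frac{3n}{\sqrt q}\beta_{\nu-1}+\frac{2L}q\beta_\nu\Big)\|F\|\|G\|.$$

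*Step 4: iteration.* Apply this inequality to $\Lambda^pF$ and $\Lambda^pG$ for $p=0,\dots,L$, always selecting the newly created leg. The remainder vanishes because $\Lambda^{L+1}F=0$.

For large $m$ we have $8L^2/q\le1/2$, and so $\|\Lambda\|^{2L}\le2$. Summing the at most $2L$ terms gives
$$\beta_\nu\le4L\Big(\frac{3n}{\sqrt q}\beta_{\nu-1}+\frac{2L}q\beta_\nu\Big)\le\frac{12n^4}{\sqrt q}\beta_{\nu-1}+\frac12\beta_\nu .$$
Since $\beta_\nu$ is finite and $\beta_0\le1$, the lemma follows. ∎

### 2. Proof of Lemma 4

Smooth the field by setting
$$h(X)=\mathbb E_Y\,S\big(e^{-1/(2n)}X+\sqrt{1-e^{-1/n}}\,Y\big),$$
where $Y$ is an independent Gaussian tuple. Then $h$ is again a state field. The semigroup property of Gaussian noise gives
$$\mathbb E\operatorname{tr}[S(X)S(X')]=\mathbb E\operatorname{tr}h^2 .$$

Fix $X$, and let $\varphi(Y)$ be the integrand defining $h(X)$. Parseval's identity for its Hermite expansion reads
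$$\sum_p\frac{\|\mathbb E\nabla^p\varphi\|_2^2}{p!}=\mathbb E\|\varphi\|_2^2\le1,$$
where the expected derivatives are defined by Gaussian integration by parts. Also, $\nabla^ph(X)=(e^{1/n}-1)^{-p/2}\,\mathbb E\nabla^p\varphi$. It follows that $\|\nabla^ph(X)\|_2^2\le p!\,n^p$. Since $rm\le n^2$,
$$[h]_{rm}\le n^{3rm/2}.$$

Let $f$ be the projection of $h$ onto polynomials of degree at most $L$. Then $\|f\|\le1$. Smoothing multiplies Hermite degree $p$ by $e^{-p/(2n)}$, so $\|h-f\|\le e^{-n^2/2}$. The projection commutes with the group action, so $f$ is $rm$-admissible.

Using $\sup_X\|h(X)\|_2\le1$ and Lemma B.1,
$$\mathbb E\operatorname{tr}h^3\le|\mathbb E\langle f,fh\rangle|+2\|h-f\|\le\Big(\frac{24\,n^{11/2}}{\sqrt q}\Big)^{rm}+2e^{-n^2/2}.$$
For large $m$ we have $24n^{11/2}\le m^6=q^{1/4}$. As $q^m=2^n$ and $r\le n$, the right side is at most $3\cdot2^{-nr/4}$.

Finally, $h(X)$ is a density operator, so Cauchy–Schwarz gives $(\operatorname{tr}h^2)^2\le\operatorname{tr}h\cdot\operatorname{tr}h^3=\operatorname{tr}h^3$. Hence
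$$\mathbb E\operatorname{tr}h^2\le\big(\mathbb E\operatorname{tr}h^3\big)^{1/2}\le2\cdot2^{-nr/8}.\qquad∎$$
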